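\documentclass[hidelinks,final]{siamart190516}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newsiamthm{assumption}{Assumption}
\newsiamthm{conjecture}{Conjecture}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{Recovering a class of quartic minimization problems from their optimal values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ground state energy of a discretized non-rotating Bose--Einstein condensate (BEC) is the optimal value of a quartic minimization problem over the unit sphere. It depends on an irreducible symmetric $M$-matrix $B$ of order $n$ and on the interaction strength $\alpha$. We ask whether the optimal value, as a function of $\alpha$, determines $B$. For every connected discretization and every trapping potential with distinct values, we prove that it determines $B$ up to a permutation, apart from finitely many strengths of the potential. The competing matrix may be any irreducible symmetric $M$-matrix, of any order. Under the same conditions, all eigenvalues of the associated nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv) are analytic continuations of the smallest one, which is an algebraic function of degree $(3^n-1)/2$. When the level sets of a symmetric potential form an equitable partition, the matrices with the same optimal value are exactly those with the same quotient, again with finitely many exceptional strengths. As an application, $n+1$ generic values of the energy determine a generic potential on a known grid, up to the symmetries of the grid.
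\end{abstract}

\section{Introduction}
The subject of this paper is the optimal value
\begin{equation}\label{equ:min}
E_B(\alpha)=\min\Big\{\frac{\alpha}{2}\sum_{i=1}^n x_i^4+x^TBx\ :\ x\in\R^n,\ x^Tx=1\Big\},\qquad \alpha>0,
\end{equation}
where $B$ is an irreducible symmetric $M$-matrix. For a non-rotating Bose--Einstein condensate (BEC) discretized by finite differences, $B$ encodes the grid and the trapping potential, $\alpha$ is proportional to the interaction strength, and $E_B(\alpha)$ is the ground state energy \cite{bao}. The stationary points of \eqref{equ:min} solve the nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv)
\begin{equation}\label{equ:nepv}
\alpha x^3+Bx=\lambda x,\qquad x^Tx=1,
\end{equation}
in which the cube is taken entrywise.

The passage from $B$ to the ground state is well understood. Choi et al.\ \cite{choi} studied the positive solution of the first equation in \eqref{equ:nepv} for fixed $\lambda$. Huang, Yang and Yang \cite{hyy} proved that \eqref{equ:nepv} has exactly one nonnegative eigenvector, that it belongs to the smallest eigenvalue, and that it is the global optimum of \eqref{equ:min}. They also pointed out that the description of the whole spectrum had been left open by Choi et al. Algorithms that converge to the positive eigenvector are analyzed in \cite{hyy,hy,lzz}.

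We ask the opposite question: \emph{does the function $E_B$ determine $B$?} The linear problem gives little reason to expect so, since even the full spectrum of $B$ consists of only $n$ numbers. Moreover, the data here involve neither an excited state nor any entry of an eigenvector.

Several inverse problems of a related kind have been studied. Shibata recovered an unknown nonlinearity from the $L^2$-bifurcation curve of a semilinear elliptic equation \cite{shibata1}, and studied the recovery of its coefficient from the asymptotics of such curves \cite{shibata2}. In both cases the linear operator is known. Malomed and Stepanyants \cite{malomed} constructed the potential of the Gross--Pitaevskii equation from a prescribed wave function. In linear spectral theory, Gieseker, Kn\"orrer and Trubowitz \cite{gkt} showed that the density of states of a generic discrete periodic operator in the plane determines its Bloch variety. We share with that work the plan of continuing a measured real function to a complex variety. Bender and Wu \cite{bender} discovered, and Eremenko and Gabrielov \cite{eremenko} proved, that the eigenvalues of the quartic oscillator of a given parity are analytic continuations of one another. To our knowledge, neither recovery of $B$ nor such a continuation property has been established for \eqref{equ:min} and \eqref{equ:nepv}.

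There is one evident obstruction: two matrices with a common equitable quotient have the same optimal value. We prove that it is the only obstruction in two situations. The first is that the complex solution curve of the NEPv for the quotient is nonsingular (\cref{thm:smooth}). The second, our main result, concerns $B=B_0+\gamma V$, where $B_0$ is arbitrary and the level sets of the diagonal matrix $V$ form an equitable partition (\cref{thm:main}). In particular, if $V$ has distinct diagonal entries, then for all but finitely many $\gamma$ the function $E_B$ determines $B$ up to a permutation, and the whole spectrum of \eqref{equ:nepv} is the analytic continuation of the smallest eigenvalue. The key observation is that the sign pattern which makes the positive eigenvector optimal also makes all products of its entries rational functions of $\alpha$ and the smallest eigenvalue.

Notation and known facts are collected in \cref{sec:pre}. In \cref{sec:curve} we introduce the solution curve and reduce the question to a statement about functions on it. The two recovery theorems are proved in \cref{sec:recovery} and applied to the BEC problem in \cref{sec:bec}. \Cref{sec:conclude} states what remains open.

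\section{Preliminary}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$, $\one$ for the vector of ones, $e_a$ for the coordinate vectors, and $\supp s$ for the set of indices with $s_a\ne0$. Let $\Z$ be the set of real symmetric irreducible matrices, of all orders, with nonpositive off-diagonal entries. Adding $cI$ to $B$ adds $c$ to $E_B$ and to all eigenvalues, so working in $\Z$ is equivalent to working with $M$-matrices.

We use three standard facts on semialgebraic sets \cite{bcr}. Sets defined by first-order formulas over $\R$ are semialgebraic. An infinite semialgebraic subset of $\R$ contains an interval. A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite.

\begin{lemma}[{\cite[Lemma 3.7 and Theorem 3.15]{hyy}}]\label{lem:hyy}
For $B\in\Z$ and $\alpha>0$, problem \eqref{equ:nepv} has exactly one nonnegative eigenvector. It is positive, it minimizes \eqref{equ:min}, and its eigenvalue $\lambda_B(\alpha)$ is the smallest eigenvalue with a real eigenvector.
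\end{lemma}

\begin{lemma}\label{lem:analytic}
The functions $E_B$ and $\lambda_B$ are real analytic and semialgebraic on $(0,\infty)$. If $B,B'\in\Z$ and either $E_B=E_{B'}$ or $\lambda_B=\lambda_{B'}$ holds at infinitely many points, then both hold identically.
\end{lemma}
\begin{proof}
Both functions have first-order definitions. Let $x$ be the positive eigenvector. The matrix $B+\alpha\diag(x^2)-\lambda_BI$ has a positive null vector, so it is positive semidefinite by the Perron--Frobenius theorem. Hence $B+3\alpha\diag(x^2)-\lambda_BI$ is positive definite, the Jacobian of \eqref{equ:nepv} in $(x,\lambda)$ is nonsingular, and $x,\lambda_B,E_B$ are analytic. Stationarity gives $E_B'=\frac12\sum_ix_i^4$, and therefore
\begin{equation}\label{equ:envelope}
\lambda_B=E_B+\frac{\alpha}{2}\sum_ix_i^4=(\alpha E_B)'.
\end{equation}
Since $\alpha E_B\to0$ as $\alpha\to0$, each function determines the other. An infinite coincidence set contains an interval, and analyticity completes the proof.
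\end{proof}

\begin{definition}[Equitable partition/Quotient]
Let $P_1,\dots,P_k$ be a partition of $[n]$ into nonempty cells, with $n\times k$ indicator matrix $U$. It is equitable for $B$ if $BU=UQ$ for some $k\times k$ matrix $Q$. The pair $(Q,w)$, where $w_a=|P_a|$, is then called a quotient of $B$.
\end{definition}

Graphs whose adjacency matrices have a common quotient are called fractionally isomorphic \cite{rsu}. If $B\in\Z$, then $Q$ is irreducible and $w_aq_{ab}=w_bq_{ba}$, so $Q$ is similar to a symmetric matrix. For $S\subset[k]$ we put $w(S)=\sum_{a\in S}w_a$.

\begin{definition}[Recoverability]
A quotient $(Q,w)$ of $B\in\Z$ is recoverable if it is a quotient of every $B'\in\Z$ with $E_{B'}=E_B$.
\end{definition}

The partition into singletons gives the quotient $(B,\one)$. It is recoverable exactly when $E_{B'}=E_B$ forces $B'=PBP^T$ for a permutation matrix $P$.

\section{Nonlinear eigenvalue problems and the solution curve}\label{sec:curve}
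Let $(Q,w)$ be a quotient of $B\in\Z$, and put
\[
M_2(v)=\sum_{a=1}^kw_av_a^2,\qquad M_4(v)=\sum_{a=1}^kw_av_a^4 .
\]
For $\alpha\neq0$, the vector $x=Uv/\sqrt\alpha$ solves \eqref{equ:nepv} if and only if $M_2(v)=\alpha$ and
\begin{equation}\label{equ:curve}
v^3+Qv=\lambda v .
\end{equation}
We study \eqref{equ:curve} over $\C$. Write $\lambda=\tau^2$, and let $\mathbb F=\C((1/\tau))$ be the field of formal Laurent series.

\begin{lemma}\label{lem:branch}
For any complex $k\times k$ matrix $Q$, the following hold.
\begin{enumerate}
\item The algebra $\C[v,\lambda]/(v^3+Qv-\lambda v)$ is a free $\C[\lambda]$-module with basis $v^\nu$, $\nu\in\{0,1,2\}^k$. Hence \eqref{equ:curve} has at most $3^k$ solutions in any field containing $\C(\lambda)$, and their entries are integral over $\C[\lambda]$.
\item For each $s\in\{0,\pm1\}^k$ there is a unique solution $v^s=\tau s+O(1/\tau)$ in $\mathbb F^k$. It converges for large $|\tau|$, it satisfies $v^{-s}=-v^s$, and
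\begin{equation}\label{equ:expansion}
(v^s_a)^2=s_a^2\lambda-s_a(Qs)_a+O(1/\lambda).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{1.} The leading monomials $v_a^3$ are pairwise coprime, so the equations form a Gr\"obner basis.

\textbf{2.} With $v=\tau u$ the system becomes $u^3-u+\lambda^{-1}Qu=0$. At $\lambda^{-1}=0$ its solutions are the points $u=s$, and they are nondegenerate. The implicit function theorem gives $u=s+O(1/\lambda)$. This proves \eqref{equ:expansion} when $s_a=0$. When $s_a\ne0$, use $u_a^2=1-\lambda^{-1}(Qu)_a/u_a$.
\end{proof}

We call $v^s$ the \emph{branch} $s$. The \emph{solution curve} $C\subset\C^{k+1}$ is the closure of the set of solutions $(v,\lambda)$ of \eqref{equ:curve} with $v\ne0$. The solution set is defined by $k$ equations and is finite over the $\lambda$-line. So every component of $C$ is a curve that maps onto this line, and for large $|\lambda|$ the curve consists of the branches $s\neq0$.

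Let $\widetilde C$ be the normalization of $C$. Each of its components is a compact Riemann surface with finitely many punctures, so bounded holomorphic functions on it are constant. If $C$ is irreducible, its function field is $K=\C(\lambda,v^{\one})\subset\mathbb F$, and expansion on a branch $s\ne0$ is an embedding $\iota_s:K\to\mathbb F$ over $\C(\lambda)$. Elements of $K$ that are integral over $\C[\lambda]$ are holomorphic on $\widetilde C$.

The spectrum of the NEPv is described by
\[
\chi(\alpha,\lambda)=\prod_{\pm s\ne0}\big(\alpha-M_2(v^s)\big),
\]
with one factor for each pair $\pm s$. Indeed, $\alpha\chi^2$ is the characteristic polynomial of multiplication by $M_2$ on the module in \cref{lem:branch}. Thus $\chi$ is a polynomial, and for $\alpha\neq0$ it vanishes exactly when \eqref{equ:nepv} has a complex solution $x$ that is constant on the cells. Its highest homogeneous part is $\prod_{\pm s}(\alpha-w(\supp s)\lambda)$. Its total degree and its degree in each variable therefore equal $(3^k-1)/2$.

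\begin{lemma}\label{lem:data}
Let $(Q,w)$ be a quotient of $B\in\Z$, and let $B'\in\Z$.
\begin{enumerate}
\item The polynomial $\chi$ vanishes on the graph of $\lambda_B$. If $(Q,w)$ is also a quotient of $B'$, then $E_{B'}=E_B$.
\item Suppose $E_{B'}=E_B$, and let $z$ be the branch $\one$ of $z^3+B'z=\lambda z$. Then $B'$ has order $n$, and
\begin{equation}\label{equ:moments}
\sum_iz_i^2=M_2(v^{\one}),\qquad \sum_iz_i^4=M_4(v^{\one}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For large real $\tau$ we have $Uv^{\one}>0$, and $\alpha=M_2(v^{\one})=n\lambda+O(1)$ is increasing in $\lambda$. By \cref{lem:hyy} and \eqref{equ:envelope},
\[
\lambda_B(\alpha)=\lambda,\qquad M_4(v^{\one})=2\alpha\big(\lambda-E_B(\alpha)\big).
\]
So $M_2(v^{\one})$ is the inverse function of $\lambda_B$ near infinity. Together with \cref{lem:analytic}, this proves part 1. It also shows that $E_B$ determines $M_2(v^{\one})$, $M_4(v^{\one})$ and $n$. Applying this to the quotient $(B',\one)$ gives part 2.
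\end{proof}

That equitable partitions give invariant subspaces is a standard fact in network dynamics \cite{sgp}. The next lemma is the first step in the converse direction.

\begin{lemma}\label{lem:rational}
Let $B'\in\Z$, let $z^\sigma$ be the branches of $z^3+B'z=\lambda z$, and put $z=z^{\one}$. Then $(z^\sigma)^Tz^\sigma=z^Tz$ only for $\sigma=\pm\one$. Moreover, $z_iz_j\in\C(\lambda,z^Tz)$ for all $i,j$.
\end{lemma}
\begin{proof}
By \eqref{equ:expansion}, $(z^\sigma)^Tz^\sigma=|\supp\sigma|\lambda-\sigma^TB'\sigma+O(1/\lambda)$. Equality with $z^Tz$ forces all $\sigma_i=\pm1$ and $\sum_{i\ne j}b'_{ij}(1-\sigma_i\sigma_j)=0$. Every term of this sum is nonpositive, so $\sigma_i=\sigma_j$ whenever $b'_{ij}\ne0$. Irreducibility gives $\sigma=\pm\one$.

Let $L=\C(\lambda,z^Tz)$. By \cref{lem:branch}, $z$ is algebraic over $L$, and every $L$-embedding of $L(z)$ into an algebraic closure of $\mathbb F$ sends $z$ to some $z^\sigma$. It fixes $z^Tz$, so it sends $z$ to $\pm z$ and fixes $z_iz_j$. Hence $z_iz_j\in L$.
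\end{proof}

The data thus turn $zz^T$ into a matrix of functions on $C$. We record the properties of this matrix in a definition that makes sense for every complex $Q$.

\begin{definition}[Admissibility/Rigidity]\label{def:rigid}
Let $C$ be irreducible and $n=w([k])$. An $n\times n$ matrix $G=(g_{ij})$ with entries in $K$ that are integral over $\C[\lambda]$ is admissible if
\begin{enumerate}
\item[\rm(G1)] $g_{ij}^2=g_{ii}g_{jj}$ for all $i,j$;
\item[\rm(G2)] $\sum_ig_{ii}=M_2(v)$ and $\sum_ig_{ii}^2=M_4(v)$;
\item[\rm(G3)] on each branch $s\neq0$, each $g_{ii}$ is either $\lambda+O(1)$ or $O(1/\lambda)$.
\end{enumerate}
We call $(Q,w)$ rigid if $C$ is irreducible and every diagonal entry of every admissible matrix is one of $v_1^2,\dots,v_k^2$.
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $(Q,w)$ be a quotient of $B\in\Z$ whose curve $C$ is irreducible. Let $B'\in\Z$ satisfy $E_{B'}=E_B$, and let $z$ be as in \cref{lem:data}.
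\begin{enumerate}
\item The polynomial $\chi$ is irreducible over $\C$.
\item The matrix $zz^T$ is admissible.
\item If each $z_i^2$ is one of the $(v_a^{\one})^2$, then $(Q,w)$ is a quotient of $B'$.
\end{enumerate}
In particular, a rigid quotient is recoverable.
\end{lemma}
\begin{proof}
\textbf{1.} The roots $M_2(v^s)=\iota_s(M_2)$ of $\chi$ are conjugate over $\C(\lambda)$, so $\chi$ is a power of an irreducible polynomial. Since $Uv^s$ is the branch $Us$ for $B$, \cref{lem:rational} shows that $M_2(v^{\one})$ is a simple root. So the exponent is one.

\textbf{2.} By \eqref{equ:moments} and \cref{lem:rational}, the entries $z_iz_j$ lie in $K$. They are integral by \cref{lem:branch}. Property (G1) is clear, and (G2) is \eqref{equ:moments}. Extend $\iota_s$ to an embedding of $K(z)$ into an algebraic closure of $\mathbb F$. It sends $z$ to some $z^\sigma$, so (G3) follows from \eqref{equ:expansion}.

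\textbf{3.} Comparing leading coefficients gives $z=U'v^{\one}$, where $U'$ has a single entry one in each row and zeros elsewhere. Let $w'$ be its vector of column sums. On the branch $\one$,
\[
B'U'v=\lambda z-z^3=U'(\lambda v-v^3)=U'Qv,\qquad \sum_aw_a'v_a^2=\sum_aw_av_a^2 .
\]
The identities $B'U'v=U'Qv$ and $\sum_a(w'_a-w_a)v_a^2=0$ then hold on all of $C$. Their leading terms on the branches $e_1,\dots,e_k$ give $B'U'=U'Q$ and $w'=w$.
\end{proof}

\section{Recovery of the matrix from the optimal value}\label{sec:recovery}
By \cref{lem:reduction}, it remains to prove that $C$ is irreducible and to identify the functions $z_i^2$ on it. We do this first for nonsingular curves, and then for potentials of a prescribed shape, where nonsingularity is not assumed.

\subsection{Problems without bifurcation}
The following criterion applies to an individual matrix.

\begin{theorem}\label{thm:smooth}
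Let $(Q,w)$ be a quotient of $B\in\Z$. If $C$ is nonsingular, then $(Q,w)$ is recoverable and $\chi$ is irreducible.
\end{theorem}
\begin{proof}
\textbf{1. Growth determines degree.} The determinant of $Q+\diag(v^2)-\lambda I$ vanishes on $C$. It is a $\C[\lambda]$-combination of the monomials $v^\nu$ with $\nu\in\{0,2\}^k$, and $v_1^2\cdots v_k^2$ has coefficient one. So every polynomial function on $C$ is represented by
\[
p=\sum_{\nu\in\{0,1,2\}^k,\ \nu\ne(2,\dots,2)}c_\nu(\lambda)v^\nu .
\]
Give $v_a$ weight one and $\lambda$ weight two, and let $p\neq0$ have weighted degree $\ell$. On the branch $s$ we have $p=\hat p(s)\tau^\ell+O(\tau^{\ell-1})$, where $\hat p$ is a nonzero combination of the monomials $s^\nu$ with $\nu\neq(2,\dots,2)$. A polynomial of degree at most two in each variable that vanishes on $\{0,\pm1\}^k\setminus\{0\}$ is a multiple of $\prod_a(1-s_a^2)$. Hence $\hat p(s)\ne0$ for some $s\ne0$, and $p$ grows like $|\tau|^\ell$ on that branch.

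In particular, bounded polynomial functions on $C$ are constant. The components of a nonsingular curve are disjoint, so their indicator functions are polynomial functions. Thus $C$ is irreducible, and so is $\chi$.

\textbf{2. The entries of $zz^T$ are quadratic.} Let $E_{B'}=E_B$ and $G=zz^T$. Since $C$ is nonsingular, the integral functions $g_{ij}$ are polynomial functions. They are $O(\lambda)$ by (G1) and (G3), and they are even in $v$ by \cref{lem:rational}. Step 1 gives
\[
g_{ij}=c_{ij}+d_{ij}\lambda+f_{ij}(v)
\]
with quadratic forms $f_{ij}$. We may take all coefficients real, because $z$ and $v^{\one}$ are real for large real $\tau$.

Let $\mu$ be an eigenvalue of $Q$. Then $v=0$ is a multiple solution of \eqref{equ:curve} at $\lambda=\mu$, and a simple one for nearby $\lambda$. Hence $(0,\mu)\in C$. At this point the $g_{ij}$ are real, $g_{ii}g_{jj}=g_{ij}^2\ge0$ and $\sum_ig_{ii}=0$, so all $g_{ii}$ vanish. If $k\ge2$, then $Q$ has two distinct eigenvalues, and $c_{ii}=d_{ii}=0$. If $k=1$, then $c_{ii}+d_{ii}\lambda=d_{ii}v_1^2$. In both cases $g_{ii}$ is a quadratic form $f(v)$.

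\textbf{3. The form is a square of a coordinate.} By (G3), $f$ takes only the values $0$ and $1$ on $\{0,\pm1\}^k$. For $a\ne b$, the identity
\[
f(e_a+e_b)+f(e_a-e_b)=2f(e_a)+2f(e_b)
\]
then gives $f(e_a)+f(e_b)\le1$ and $f(e_a+e_b)=f(e_a-e_b)$. So $f$ has no mixed terms and at most one square term. Since $z_i\ne0$, we obtain $f=v_a^2$ for some $a$, and \cref{lem:reduction} applies.
\end{proof}

\begin{remark}\label{rem:test}
The curve $C$ is nonsingular if $Q$ has simple eigenvalues and the Jacobian
\[
(J,\,-v),\qquad J=Q+3\diag(v^2)-\lambda I,
\]
has rank $k$ at every complex solution with $v\ne0$. Near $v=0$ this follows from the Lyapunov--Schmidt reduction at a simple eigenvalue. For rational $Q$, the condition can be decided by elimination.
\end{remark}

\begin{example}
Let $k=2$. A nonzero solution has $v_1v_2\ne0$. With $r=v_2/v_1$, eliminating $\lambda$ gives
\[
(1-r^2)v_1^2=q_{22}-q_{11}+q_{21}/r-q_{12}r .
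\]
A singular point with $v_1\ne0$ must have $r=\pm1$, and the right side must vanish there. So every two-cell quotient with $|q_{11}-q_{22}|\ne|q_{12}-q_{21}|$ is recoverable.
\end{example}

\subsection{Potentials of a prescribed shape}
For the BEC problem we need a result that covers a given potential on grids of every size.

\begin{assumption}\label{ass:trap}
$B_0\in\Z$, $V$ is a real diagonal matrix of the same order, and the level sets of the diagonal of $V$ form an equitable partition for $B_0$.
\end{assumption}

The assumption holds for every $B_0\in\Z$ if the diagonal entries of $V$ are distinct. It also holds if the level sets are the orbits of a group of permutations that commute with $B_0$.

Let $(T,w)$ be the quotient of $B_0$, and let $D=\diag(\mu_1,\dots,\mu_k)$ list the distinct values of $V$. Then $B_0+\gamma V$ has the quotient $(T+\gamma D,w)$. Until \cref{thm:main} we assume $k\ge2$, and we study the curve $C_\epsilon$ of
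\[
Q=D+\epsilon T
\]
for small $\epsilon$. Weak coupling is the anticontinuous limit of MacKay and Aubry \cite{mackay}. Watanabe \cite{watanabe} used a related degeneration to prove irreducibility of a spectral curve in belief propagation. Here we need to control functions on the curve as well.

At $\epsilon=0$ the curve is the union, over nonempty $S\subset[k]$, of
\[
C_S=\{v_a^2=\lambda-\mu_a\ \text{for }a\in S,\quad v_a=0\ \text{for }a\notin S\}.
\]
Each $C_S$ is nonsingular, has $2^{|S|}$ sheets over the $\lambda$-line, and is ramified exactly over the $\mu_a$ with $a\in S$. It is connected, because a small loop around $\mu_a$ changes the sign of $v_a$ only. It contains the branches $s$ with $\supp s=S$.

If $a\notin S$, the $2^{|S|}$ points of $C_S$ over $\lambda=\mu_a$ also lie on $C_{S\cup\{a\}}$. We call such a point \emph{active} if $(Tv)_a\ne0$ there. We call $a\notin S$ \emph{adjacent} to $S$ if $t_{ab}\ne0$ for some $b\in S$. In that case, changing the sign of $v_b$ changes $(Tv)_a$, so \emph{at least half of the points of $C_S$ over $\mu_a$ are active}. Every nonempty $S\ne[k]$ has an adjacent index, because $T$ is irreducible.

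On $C_0$ the matrix $J$ is invertible away from the values $\lambda=\mu_a$, and the same is true at infinity in the variables $(u,1/\lambda)$. Remove small discs around the $\mu_a$. For small $\epsilon$, the implicit function theorem identifies the remaining parts of $C_\epsilon$ and $C_0$. This identification preserves $\lambda$ and the labels of the branches, and it tends to the identity as $\epsilon\to0$. We use it to compare functions on different curves. Fix $R>1+\max_a|\mu_a|$, and let $\|g\|$ be the maximum of $|g|$ over $|\lambda|=R$.

\begin{lemma}\label{lem:limit}
Let $\epsilon_m\to0$ with $\epsilon_m\ne0$. Let $g_m$ be holomorphic on $\widetilde C_{\epsilon_m}$, with $g_m=O(\lambda)$ at infinity and $\sup_m\|g_m\|<\infty$. Then the following hold along a subsequence.
\begin{enumerate}
\item The $g_m$ converge, locally uniformly away from the values $\lambda=\mu_a$, to holomorphic functions $g_S$ on the curves $C_S$. Their Laurent coefficients on every branch converge as well.
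\item If $a\notin S$ and $p\in C_S$ is an active point over $\mu_a$, then $g_S(p)=g_{S\cup\{a\}}(p)$.
\end{enumerate}
In particular, if every $g_S$ is constant, then all these constants are equal.
\end{lemma}
\begin{proof}
\textbf{1.} Apply the maximum principle to $g_m$ over $|\lambda|\le R$, and to $g_m/\lambda$ over $R\le|\lambda|\le\infty$. This gives $|g_m|\le\|g_m\|\max\{1,|\lambda|/R\}$. The claims follow from Montel's theorem, removal of singularities and Cauchy's formula.

\textbf{2.} Fix a small closed disc centered at $\mu_a$. The connected piece $Y_0$ of $C_0$ over this disc that contains $p$ consists of one sheet of $C_S$ and two sheets of $C_{S\cup\{a\}}$. For small $\epsilon$, the solutions over the disc that are close to $Y_0$ form a three-sheeted branched cover $Y_\epsilon\subset C_\epsilon$. On $Y_\epsilon$ the quantities $3v_b^2+\mu_b-\lambda$ with $b\ne a$ stay away from zero.

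We claim that $(J,-v)$ has rank $k$ on $Y_\epsilon$ for small $\epsilon\ne0$. Otherwise, along a sequence $\epsilon\to0$, there are points of $Y_\epsilon$ and vectors $\xi$ with $\|\xi\|_\infty=1$, $\xi^TJ=0$ and $\xi^Tv=0$. The columns $b\ne a$ give $\xi_b=O(\epsilon)$, so $|\xi_a|=1$. Then $\xi^Tv=0$ gives $v_a=O(\epsilon)$, and column $a$ gives $\lambda-\mu_a=O(\epsilon)$. These points therefore tend to $p$. But equation $a$ of \eqref{equ:curve} reads
\[
\epsilon(Tv)_a=v_a(\lambda-\mu_a-v_a^2)=O(\epsilon^2),
\]
so $(Tv)_a=0$ at $p$. This contradicts the activity of $p$.

Thus $Y_\epsilon$ is nonsingular, and the signed maximal minors of $(J,-v)$ form a nowhere vanishing tangent vector field on it. Up to sign, the dual form is $\omega=d\lambda/\det J$, which is therefore holomorphic. Stokes' theorem gives $\int_{\partial Y_{\epsilon_m}}g_m\omega=0$, and we may pass to the limit on the boundary.

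On $Y_0$ we have $\det J=\Delta(\lambda)(3v_a^2+\mu_a-\lambda)$. Here $\Delta$, the product of the other diagonal entries of $J$, has no zeros and is the same on all three sheets. Hence
\[
\omega=-\frac{d\lambda}{\Delta(\lambda)(\lambda-\mu_a)}\ \text{ on }C_S,\qquad
\omega=\frac{dv_a}{\Delta(\lambda)\,v_a}\ \text{ on }C_{S\cup\{a\}} .
\]
The residue theorem gives $\big(g_{S\cup\{a\}}(p)-g_S(p)\big)/\Delta(\mu_a)=0$.

For the last assertion, enlarge $S$ to $[k]$ by adding one adjacent index at a time.
\end{proof}

\begin{lemma}\label{lem:rigid}
The pair $(D+\epsilon T,w)$ is rigid for all sufficiently small $\epsilon\ne0$.
\end{lemma}
\begin{proof}
\textbf{1. Irreducibility.} Suppose that $C_{\epsilon_m}$ is reducible for some nonzero $\epsilon_m\to0$, and let $g_m$ be the indicator function of a component of $\widetilde C_{\epsilon_m}$. Each limit $g_S$ is constant, so all limits are equal by \cref{lem:limit}. Then $g_m$ takes only one value over $|\lambda|=R$ for large $m$ in the subsequence. This is impossible, since every component has points over that circle.

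Now suppose that for some nonzero $\epsilon_m\to0$ there are admissible matrices $G_m$, each with a diagonal entry different from all $v_a^2$. We drop the index $m$. Let $I(s)$ be the set of $i$ such that $g_{ii}=\lambda+O(1)$ on the branch $s$. After passing to a subsequence, these sets do not depend on $m$. By (G2),
\begin{equation}\label{equ:count}
|I(s)|=w(\supp s).
\end{equation}

\textbf{2. The norms $\|g_{ij}\|$ are bounded.} By (G1), it suffices to treat $g_{ii}$. Suppose first that $i\notin I(s)$ for some $s\neq0$, and that $\|g_{ii}\|\to\infty$ along a subsequence. Apply \cref{lem:limit} to $g_{ii}/\|g_{ii}\|$. By (G3), the coefficients of $\tau^2$ and $\tau$ in the limit vanish on every branch. So the limit is bounded on each $C_S$, and hence equals one common constant. This constant is zero, because the constant term vanishes on the branch $s$. That contradicts the normalization on $|\lambda|=R$.

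Suppose next that $i\in I(s)$ for all $s\neq0$. Then $g_{ii}-\lambda$ is bounded, so $g_{ii}=\lambda-c$. We show that $|c|\le R$. Since $k\ge2$, \eqref{equ:count} provides $j\in I(\one)\setminus I(e_1)$. If $|c|>R$, the zeros of $\lambda-c$ are simple, and $g_{ij}^2=(\lambda-c)g_{jj}$ shows that $g_{ij}/(\lambda-c)$ is holomorphic. Its square $g_{jj}/(\lambda-c)$ is bounded, hence constant. But this square tends to $1$ on the branch $\one$ and to $0$ on the branch $e_1$, a contradiction.

By \cref{lem:limit}, we may pass to limits $g_{ij,S}$. They satisfy (G1)--(G3) on each $C_S$, with the same sets $I(s)$.

\textbf{3. The limit on $C_{[k]}$.} Here $I(s)=[n]$ on every branch, so $g_{ii,[k]}=\lambda-c_i$. The $c_i$ are not all equal. Indeed, by (G2) a common value $c$ would be real and would satisfy $\sum_aw_a(c-\mu_a)^2=0$. Given $i$, choose $j$ with $c_j\ne c_i$. By (G1), the product $(\lambda-c_i)(\lambda-c_j)$ is the square of a holomorphic function, so $C_{[k]}$ is ramified over $c_i$. Thus $c_i=\mu_{a(i)}$ for some index $a(i)$, that is, $g_{ii,[k]}=v_{a(i)}^2$. Let $w'_a$ be the number of $i$ with $a(i)=a$.

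\textbf{4. The limit on every $C_S$.} We prove by downward induction on $|S|$ that
\begin{equation}\label{equ:induction}
g_{ii,S}=v_{a(i)}^2\quad\text{on }C_S\text{ for all }i .
\end{equation}
Let $a$ be adjacent to $S$, and assume \eqref{equ:induction} for $S\cup\{a\}$. By \cref{lem:limit}, the identity \eqref{equ:induction} for $S$ holds at all active points of $C_S$ over $\mu_a$.

Let $a(i)\notin S$, and suppose that $g=g_{ii,S}$ is not identically zero. It vanishes at each of these active points. At such a point (G2) gives
\[
\sum_jg_{jj,S}^2=\sum_{b\in S}w_b(\mu_a-\mu_b)^2>0,
\]
so some $g_{jj,S}$ is nonzero there. Hence $g=g_{ij,S}^2/g_{jj,S}$ has a zero of order at least two, in the local coordinate $\lambda$. The product of $g$ over the $2^{|S|}$ sheets is a nonzero polynomial in $\lambda$. Since at least half of the points over $\mu_a$ are active, this polynomial vanishes at $\mu_a$ to order at least $2^{|S|}$. By (G3), its degree is smaller than $2^{|S|}$ unless $g=\lambda+O(1)$ on every sheet. In that remaining case $g=\lambda-c$, which has no multiple zero over $\mu_a$. Both cases are contradictory, so $g\equiv0$.

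We have shown that
\begin{equation}\label{equ:inclusion}
I(s)\subset\{i:a(i)\in S\}\quad\text{whenever }\supp s=S .
\end{equation}
By step 3, this argument applies to every $S=[k]\setminus\{a\}$. For these sets, \eqref{equ:count} and \eqref{equ:inclusion} give $n-w_a\le n-w_a'$. Since $w$ and $w'$ both sum to $n$, we obtain $w'=w$.

For general $S$, it follows from \eqref{equ:count} that \eqref{equ:inclusion} is an equality. So if $a(i)\in S$, the function $g_{ii,S}-v_{a(i)}^2$ is bounded on $C_S$, and hence constant. It vanishes at an active point, which proves \eqref{equ:induction}.

\textbf{5. Return to $C_{\epsilon_m}$.} By \eqref{equ:induction}, $I(s)=\{i:s_{a(i)}\ne0\}$ for every $s\neq0$. These sets are the same before the limit is taken. By (G3) and \eqref{equ:expansion}, the function $g_{ii}-v_{a(i)}^2$ is therefore bounded on $\widetilde C_{\epsilon_m}$, and hence constant. It tends to zero on a branch with $s_{a(i)}=0$, and such a branch exists because $k\geq2$. Thus $g_{ii}=v_{a(i)}^2$ for all $i$, contrary to the choice of $G_m$.
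\end{proof}

Rigidity is a purely algebraic property. This allows us to remove the restriction to weak coupling.

\begin{theorem}\label{thm:main}
Under \cref{ass:trap}, let $B=B_0+\gamma V$, and let $k\geq1$ be the number of distinct diagonal entries of $V$. The following hold for all real $\gamma$ outside a finite set.
\begin{enumerate}
\item For $B'\in\Z$ of any order, $E_{B'}(\alpha)=E_B(\alpha)$ at infinitely many $\alpha$ if and only if $(T+\gamma D,w)$ is a quotient of $B'$. If $k=n$, this means that $B'=PBP^T$ for a permutation matrix $P$. The same holds with $\lambda_B$ in place of $E_B$.
\item The polynomial $\chi$ is irreducible, so $\lambda_B$ is an algebraic function of degree $(3^k-1)/2$. Its analytic continuation yields every eigenvalue of \eqref{equ:nepv} that has an eigenvector constant on the level sets. If $k=n$, it yields every eigenvalue.
\end{enumerate}
Each exceptional $\gamma$ is algebraic over the field $\mathbb K$ generated by the entries of $B_0$ and $V$.
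\end{theorem}
\begin{proof}
If $k=1$, then $C$ is a parabola and \cref{thm:smooth} applies. Let $k\ge2$, and let $\gamma$ be transcendental over $\mathbb K$. The scaling $(v,\lambda,G)\mapsto(\sqrt\gamma\,v,\gamma\lambda,\gamma G)$ shows that $(T+\gamma D,w)$ is rigid if and only if $(D+\gamma^{-1}T,w)$ is rigid.

Choose a real $\epsilon$ that is transcendental over $\mathbb K$ and small enough for \cref{lem:rigid}. There is a field automorphism of $\C$ that fixes $\mathbb K$ and sends $\gamma^{-1}$ to $\epsilon$. Let it act on the coefficients of polynomials and of formal series in $\mathbb F$. It carries equation \eqref{equ:curve} for $D+\gamma^{-1}T$ to that for $D+\epsilon T$, and each formal branch to the branch with the same label. It preserves irreducibility, integrality and (G1)--(G3). Hence $(T+\gamma D,w)$ is rigid, and both conclusions follow from \cref{lem:analytic,lem:data,lem:reduction}.

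The exceptional set thus consists of numbers algebraic over $\mathbb K$, and it is countable. It is also semialgebraic. By \cref{lem:analytic,lem:data}, conclusion 1 fails exactly when some $B'\in\Z$ of order $n$ satisfies $E_{B'}=E_B$ on $(0,\infty)$ and has none of the finitely many partitions of $[n]$ as an equitable partition with the required quotient. Conclusion 2 fails exactly when some nonzero real polynomial of degree less than $(3^k-1)/2$ vanishes on the graph of $\lambda_B$. Both are first-order conditions on $\gamma$. A countable semialgebraic subset of $\R$ is finite.
\end{proof}

\begin{remark}
Neither the quotient nor the exceptional set can be dropped. If $i\ne j$ lie in one cell of an equitable partition, then the matrices
\[
B+t(e_i-e_j)(e_i-e_j)^T,\qquad t\ge0,
\]
belong to $\Z$ and have a common quotient. They have the same optimal value but different traces. Next, let $L$ be the Laplacian of a connected graph on $n\geq2$ vertices, let $V$ have distinct diagonal entries, and put $B_0=L-V$. Then $\gamma=1$ is exceptional, because all such Laplacians have the optimal value $\alpha/(2n)$.
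\end{remark}

\section{Application to the non-rotating BEC}\label{sec:bec}
Let $\Omega_h\subset h\mathbb Z^d$ be a finite connected set of grid points. Let $B_0=-\frac12\Delta_h$, where $\Delta_h$ is the finite difference Laplacian with zero boundary values, and let $V$ contain the values of the trapping potential. Then \eqref{equ:min} is the discrete energy minimization problem with interaction coefficient $\beta=\alpha h^d$. Knowing $B_0+V$ up to a permutation means knowing $h$, the graph of the grid, and the potential on that graph.

\begin{example}[Harmonic traps]\label{exa:harmonic}
Consider the potential $\frac{\gamma}{2}\sum_{l=1}^d\kappa_l\mathbf x_l^2$, where $\kappa_1,\dots,\kappa_d>0$ are linearly independent over $\mathbb Q$. For $d=1$ this is no restriction. Two grid points lie in the same level set exactly when their coordinates agree up to signs.

If $\Omega_h$ lies in the positive orthant, the values are distinct. This includes the unit box and the L-shaped domain of \cite{hyy}. For all but finitely many $\gamma$, the ground state energy as a function of $\alpha$ then determines the grid graph and the trap. If instead $\Omega_h$ is invariant under the coordinate reflections, the level sets are their orbits, and \cref{thm:main} lists all matrices with the same energy.

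For an explicit case, take $d\le3$, $\kappa_l=\sqrt l$ and $\gamma=\pi$. Since $\pi$ is transcendental, these conclusions hold simultaneously for all such grids with rational $h$.
\end{example}

Finally, we pass to generic potentials and to finitely many measurements. The dimension count in part 2 below is in the spirit of Sontag \cite{sontag}.

\begin{corollary}\label{cor:samples}
Let $B_0\in\Z$ have order $n$.
\begin{enumerate}
\item For all real diagonal $V$ outside a proper algebraic subset of $\R^n$, the function $E_B$ determines $B=B_0+V$ in $\Z$ up to a permutation.
\item Let $B$ be such a matrix, and let $\mathcal F\subset\Z$ be a semialgebraic family of dimension $p$ of matrices of order $n$. For almost every $(\alpha_0,\dots,\alpha_p)\in(0,\infty)^{p+1}$, every $B'\in\mathcal F$ with
\[
E_{B'}(\alpha_j)=E_B(\alpha_j),\qquad j=0,\dots,p,
\]
is of the form $PBP^T$ for a permutation matrix $P$.
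\end{enumerate}
\end{corollary}
\begin{proof}
\textbf{1.} The set of $V$ for which the claim fails is semialgebraic, as in the proof of \cref{thm:main}. By that theorem, it meets almost every line through the origin in a finite set. So it has measure zero, and it therefore lies in a proper algebraic subset.

\textbf{2.} Consider the semialgebraic set of tuples $(B',\alpha_0,\dots,\alpha_p)$ such that $B'\in\mathcal F$ satisfies these $p+1$ equations but is not of the form $PBP^T$. By \cref{lem:analytic}, its fibers over $\mathcal F$ are finite. Its dimension is thus at most $p$, and its projection to $(0,\infty)^{p+1}$ has measure zero.
\end{proof}

Thus $n+1$ generic values of the energy determine a generic potential on a known grid, up to the automorphisms of the grid graph. If only the order $n$ is known, then $n(n+1)/2+1$ generic values determine the whole matrix up to a permutation.

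\section{Concluding Remarks}\label{sec:conclude}
We have shown that the optimal value of \eqref{equ:min}, as a function of the interaction strength, determines the underlying matrix for every connected discretization and every potential with distinct values, apart from finitely many strengths of the potential. In the same setting, the whole spectrum of the NEPv is one irreducible algebraic curve, which is determined by any arc of the smallest eigenvalue.

These are uniqueness theorems for exact data. They provide neither a stability estimate nor an efficient reconstruction. We also have not classified all pairs of matrices with the same optimal value. In particular, \cref{thm:main} does not cover level sets that fail to be equitable. Such level sets arise for an isotropic harmonic trap on a fine grid with $d\ge2$, through coincidences such as $1^2+7^2=5^2+5^2$. Our results suggest the following complete answer.

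\begin{conjecture}
Two matrices $B,B'\in\Z$ satisfy $E_B=E_{B'}$ if and only if they have a common quotient.
\end{conjecture}

\begin{thebibliography}{99}
\bibitem{bao} W.~Bao and Y.~Cai, \emph{Mathematical theory and numerical methods for Bose--Einstein condensation}, Kinet. Relat. Models, 6 (2013), pp.~1--135.
\bibitem{bender} C.~M. Bender and T.~T. Wu, \emph{Anharmonic oscillator}, Phys. Rev., 184 (1969), pp.~1231--1260.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{choi} Y.~S. Choi, I.~Koltracht, P.~J. McKenna, and N.~Savytska, \emph{Global monotone convergence of Newton iteration for a nonlinear eigen-problem}, Linear Algebra Appl., 357 (2002), pp.~217--228.
\bibitem{eremenko} A.~Eremenko and A.~Gabrielov, \emph{Analytic continuation of eigenvalues of a quartic oscillator}, Comm. Math. Phys., 287 (2009), pp.~431--457.
\bibitem{gkt} D.~Gieseker, H.~Kn\"orrer, and E.~Trubowitz, \emph{The Geometry of Algebraic Fermi Curves}, Academic Press, 1993.
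\bibitem{hy} P.~Huang and Q.~Yang, \emph{Newton-based methods for finding the positive ground state of Gross--Pitaevskii equations}, arXiv:2104.06606, 2021.
\bibitem{hyy} P.~Huang, Q.~Yang, and Y.~Yang, \emph{Finding the global optimum of a class of quartic minimization problem}, arXiv:2007.09630, 2020.
\bibitem{lzz} J.~Li, S.~Zheng, and X.~Zhang, \emph{Global convergence of an efficient splitting method for the defocusing Gross--Pitaevskii ground state problem}, arXiv:2609.13509, 2026.
\bibitem{mackay} R.~S. MacKay and S.~Aubry, \emph{Proof of existence of breathers for time-reversible or Hamiltonian networks of weakly coupled oscillators}, Nonlinearity, 7 (1994), pp.~1623--1643.
\bibitem{malomed} B.~A. Malomed and Y.~A. Stepanyants, \emph{The inverse problem for the Gross--Pitaevskii equation}, arXiv:1003.2701, 2010.
\bibitem{rsu} M.~V. Ramana, E.~R. Scheinerman, and D.~Ullman, \emph{Fractional isomorphism of graphs}, Discrete Math., 132 (1994), pp.~247--265.
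\bibitem{shibata1} T.~Shibata, \emph{Inverse eigenvalue problems for semilinear elliptic equations}, Electron. J. Differential Equations, 2009, No.~107, pp.~1--11.
\bibitem{shibata2} T.~Shibata, \emph{Direct and inverse bifurcation problems for non-autonomous logistic equations}, Electron. J. Differential Equations, 2013, No.~117, pp.~1--14.
\bibitem{sontag} E.~D. Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci., 12 (2002), pp.~553--583.
\bibitem{sgp} I.~Stewart, M.~Golubitsky, and M.~Pivato, \emph{Symmetry groupoids and patterns of synchrony in coupled cell networks}, SIAM J. Appl. Dyn. Syst., 2 (2003), pp.~609--646.
\bibitem{watanabe} Y.~Watanabe, \emph{Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points}, arXiv:2611.29381, 2026.
\end{thebibliography}
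\end{document}
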